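# On the least number of adjacent Givens rotations for reducing and updating symmetric band matrices

Claude

*Autonomous unpublished manuscript*

Powell (1997) holds the $n\times n$ second derivative approximation of a trust region algorithm in the form $\Omega M\Omega^T$, where $\Omega$ is orthogonal and $M$ has band-width $2s+1$. After a change of rank one, he recovers this form by about $\frac34n^2/(s+1)$ Givens rotations. We ask whether fewer rotations would do. Our answers are for generic data, exact arithmetic and rotations of adjacent coordinates, but the order of the planes and the angles are unrestricted. First, we prove Powell's suggestion that $\lfloor\frac14(n-1)^2\rfloor$ rotations are needed to make a quindiagonal matrix tridiagonal. More generally, the band reduction of Rutishauser and Schwarz exceeds the minimum by at most one rotation per annihilated element. Secondly, Powell's procedure for absorbing a rank one change into band-width $2s+3$ is exactly optimal. Thirdly, returning to band-width $2s+1$ after a change of rank $k$ takes $(\frac34+o(1))\,kn^2/s$ rotations when $k/s$ and $s/n$ tend to zero. Thus the constant $\frac34$ is best possible in this setting at the band-widths that Powell recommends.

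## 1. Introduction

A trust region algorithm for minimizing a function of $n$ variables usually finds its trial step by solving the equations

$$(B+\lambda I)\,\underline d=-\underline g \tag{1.1}$$

for a few values of $\lambda$. Each solution is cheap if $B=\Omega M\Omega^T$, where $\Omega$ is orthogonal and $M$ is a band matrix. A quasi-Newton formula, however, adds a matrix of rank one or two to $M$ on every iteration, and then the band structure has to be recovered.

Powell (1997) treats a rank one change in two stages. His procedure "Update" provides band-width $2s+3$ by about $\frac14n^2/(s+1)$ Givens rotations. Then "Reduce" returns to band-width $2s+1$ by about $\frac12n^2/(s+1)$ more. The total is at most $\frac34(n-1)^2/(s+1)$. This count yields $\mathcal O(n^{7/3})$ operations per iteration with $s$ of magnitude $n^{2/3}$, or $\mathcal O(n^{11/5})$ with $s$ of magnitude $n^{3/5}$ if $\Omega$ is kept in product form. We investigate how far the count can be lowered.

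All of these rotations are *adjacent*, which means that each acts on two coordinates $j$ and $j+1$. Let $\mathcal B_s$ be the space of real symmetric $n\times n$ matrices whose $(q,p)$ element is zero for $|q-p|>s$. For symmetric $A$, let $m(A,s)$ be the least number of adjacent rotations whose product $\Omega$ satisfies $\Omega^TA\,\Omega\in\mathcal B_s$. The planes and angles may depend on $A$ in any way. In particular, a rotation need not introduce a zero, the intermediate matrices may be full, and cancellation may be exploited.

A statement holds for *generic* data if it holds wherever a certain nonzero polynomial in the data does not vanish. An upper bound on $m(A,s)$ for generic data extends to all data, because the products of a given number of rotations form a compact set. We write $x_+$ for $\max[x,0]$.

Our first theorem concerns the reduction from $\mathcal B_b$ to $\mathcal B_s$ by the method of Rutishauser (1963) and Schwarz (1968), of which "Reduce" is the case $b=s+1$. The method takes the columns in order. In column $j$ it annihilates the elements $(j+d,j)$ for $d=b,b-1,\ldots,s+1$, and each time it chases the resulting bulge off the matrix in strides of $b$. One annihilation therefore takes $1+\lfloor(n-j-d)/b\rfloor$ rotations. The numbers of annihilated elements and of rotations are

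$$Z=\sum_{d=s+1}^{b}(n-d)\qquad\text{and}\qquad C=\sum_{d=s+1}^{b}\ \sum_{t=0}^{n-d-1}\big(1+\lfloor t/b\rfloor\big). \tag{1.2}$$

**Theorem 1:** *Let $1\le s<b<n$. A generic $A\in\mathcal B_b$ satisfies*

$$\tfrac12Z\lfloor n/b\rfloor\ \le\ m(A,s)\ \le\ C\ \le\ \tfrac12Z\lfloor n/b\rfloor+Z. \tag{1.3}$$

*If also $b=s+1$, and $b$ divides $n$ or $n+1$, then $m(A,s)=C$. In particular, $m(A,1)=\lfloor\frac14(n-1)^2\rfloor$ for generic $A\in\mathcal B_2$ and every $n\ge3$.*

The last assertion confirms, for adjacent rotations, the suggestion that ends Section 2 of Powell (1997). The next theorem states that no rotation can be saved in "Update".

**Theorem 2:** *Let $1\le b\le n-3$ and $\phi\ne0$, and define $f(x)=\sum_{j\ge0}\big(x-j(b+1)\big)_+$. For generic $M\in\mathcal B_b$ and $\underline r\in\mathcal R^n$,*

$$m(M+\phi\,\underline r\,\underline r^T,\,b+1)=f\big(\lfloor\tfrac12(n-b-2)\rfloor\big)+f\big(\lceil\tfrac12(n-b-2)\rceil\big). \tag{1.4}$$

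These two theorems do not settle the complete calculation. A shorter sequence of rotations might avoid band-width $2s+3$ altogether, or might treat several rank one changes together. Our main theorem shows that neither idea alters the leading term.

**Theorem 3:** *Let $1\le s\le n-3$, and let $\phi_1,\ldots,\phi_k$ be nonzero. For generic $M\in\mathcal B_s$ and $\underline r_1,\ldots,\underline r_k\in\mathcal R^n$, the matrix $A=M+\sum_i\phi_i\,\underline r_i\,\underline r_i^T$ satisfies*

$$\Big(\frac34-30\sqrt{\frac ks}-30\,\frac sn\Big)\frac{kn^2}{s}\ \le\ m(A,s)\ \le\ \frac34\,\frac{k(n-1)^2}{s+1}. \tag{1.5}$$

The upper bound comes from $k$ applications of Powell's procedures. The two sides of (1.5) are asymptotically equal when $k/s\to0$ and $s/n\to0$, which includes both of his choices of $s$ with $k=1$ or $k=2$.

There are two earlier approaches to lower bounds. Powell (1997, Section 2) rearranges products of adjacent rotations to argue that tridiagonal updating needs a number of rotations of magnitude $n^2$. He assumes that no unexpected zeros occur, and he points out that the argument is incomplete. Stewart (1997) proves bounds of magnitude $n^2$ in a graph model that follows only the pattern of nonzero elements. Our theorems allow cancellation, treat general band-widths and determine the constants.

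The chasing in two directions that occurs in "Update" has antecedents in Zha (1992) and Van Huffel and Park (1995). The costs of particular band reduction algorithms are analysed by Cavers (1993) and by Ballard, Demmel and Knight (2013).

In Section 2 we attach a permutation to each product of rotations, so that it is enough to count inversions. This device is the classical Bruhat decomposition. The description of band forms by nested subspaces is also known, from the theory of Hessenberg varieties (De Mari, Procesi and Shayman, 1992). The new work is in Sections 3, 4 and 5, which find restrictions on the permutation and deduce Theorems 1, 2 and 3 in turn. Section 6 discusses the consequences and the limits of the results.

## 2. The permutation of a product of rotations

Let $\pi$ be a permutation of $\{1,\ldots,n\}$. We call $\pi(i)$ the *height* of the index $i$. A pair $p<q$ is an *inversion* if $\pi(p)>\pi(q)$, and otherwise it is a *rise*. The number of inversions is $\ell(\pi)$.

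**Lemma 1:** *Let $\Omega=G_1G_2\cdots G_m$, where $G_t$ rotates the coordinates $j_t$ and $j_t+1$. Let $\mathcal F_j$ be the span of the first $j$ columns of $\Omega$. There are a permutation $\pi$ and a nonsingular upper triangular matrix $W$, with columns $\underline w_i$, such that*

$$\mathcal F_j=\operatorname{span}\{\underline w_i:\pi(i)\le j\},\qquad j=1,\ldots,n. \tag{2.1}$$

*Further, $\pi$ is the product of a subsequence of the transpositions $(j_t,\,j_t+1)$, $t=m,\ldots,1$. Hence $\ell(\pi)\le m$.*

**Proof:** For $m=0$ we take $W=I$ and the identity permutation. Post-multiplication by a rotation of the coordinates $j$ and $j+1$ can change $\mathcal F_j$, but none of the other subspaces. Let $p<q$ be the two indices whose heights are $j$ and $j+1$ in some order. The new $\mathcal F_j$ is spanned by $\mathcal F_{j-1}$ and a nonzero vector $\alpha\underline w_p+\beta\underline w_q$.

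If $\beta=0$, we set $\pi(p)=j$ and $\pi(q)=j+1$. Otherwise we replace $\underline w_q$ by this vector, and we set $\pi(q)=j$ and $\pi(p)=j+1$. In both cases $W$ stays nonsingular and upper triangular, and (2.1) holds. Moreover, either $\pi$ is unchanged or its values $j$ and $j+1$ are exchanged. □

From now on $\Omega$ is a product of $m(A,s)$ adjacent rotations with $\Omega^TA\,\Omega\in\mathcal B_s$, and $W$ and $\pi$ are given by the lemma. For any matrix $M$ we write $\widehat M=W^{-1}MW$. The band structure implies $A\mathcal F_j\subset\mathcal F_{j+s}$, where $\mathcal F_j=\mathcal R^n$ for $j>n$. By (2.1), these inclusions are equivalent to

$$\widehat A_{qp}=0\qquad\text{whenever}\quad\pi(q)>\pi(p)+s. \tag{2.2}$$

On the other hand, because $W$ is upper triangular, every $M\in\mathcal B_b$ satisfies

$$\widehat M_{qp}=0\quad\text{for }q>p+b,\qquad \widehat M_{p+b,\,p}=M_{p+b,\,p}\,W_{pp}/W_{p+b,\,p+b}. \tag{2.3}$$

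All our lower bounds come from comparing (2.2), which refers to heights, with (2.3), which refers to indices.

## 3. Reducing the band-width

Let $A\in\mathcal B_b$ be generic. Its elements $A_{p+b,\,p}$ are nonzero, so (2.2) and (2.3) give

$$\pi(p+b)\le\pi(p)+s,\qquad p=1,\ldots,n-b. \tag{3.1}$$

A second restriction comes from counting parameters. We call a rise $(p,q)$ *short* if $q-p\le b$ or $\pi(q)-\pi(p)\le s$. Let $L$ be the number of short rises. Let $N_s=\sum_{d=1}^s(n-d)$, which is the number of pairs from $\{1,\ldots,n\}$ that differ by at most $s$.

**Lemma 2:** *For generic $A\in\mathcal B_b$, the permutation $\pi$ satisfies $L\le N_s$.*

**Proof:** There are finitely many permutations. It is therefore enough to fix one with $L>N_s$, and to show that it occurs only on the zero set of a nonzero polynomial in $A$.

Let $\mathcal H$ be the space of all real matrices $H$, not necessarily symmetric, with $H_{qp}=0$ for $q>p+b$. Let $\mathcal H_\pi$ be the subspace in which also $H_{qp}=0$ for $\pi(q)>\pi(p)+s$. Suppose that exactly $c$ inversions have heights that differ by at most $s$. Then $N_s-c$ rises have this property, so $L-N_s+c$ rises satisfy both $q-p\le b$ and $\pi(q)-\pi(p)>s$. By counting the extra zeros above and below the diagonal separately, we find

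$$\dim\mathcal H-\dim\mathcal H_\pi=(\ell(\pi)-c)+(L-N_s+c)>\ell(\pi). \tag{3.2}$$

Let $\mathcal Y\subset\mathcal H$ be the set of products $WHW^{-1}$, where $H\in\mathcal H_\pi$ and $W$ is nonsingular and upper triangular. It contains every $A$ for which $\pi$ occurs, and it is invariant under upper triangular similarity transformations.

The set $W\mathcal H_\pi W^{-1}$ depends on $W$ only through the subspaces (2.1). These are preserved if we scale $\underline w_q$, or if we subtract from it a multiple of $\underline w_p$, where $(p,q)$ is a rise. By taking $p$ in decreasing order for each $q$, we can arrange that $W_{qq}=1$ and that $W_{pq}=0$ for every rise. Then $W$ has only $\ell(\pi)$ free elements, and $W^{-1}$ is a polynomial in them. By (3.2), $\mathcal Y$ is the image of a polynomial map of fewer than $\dim\mathcal H$ variables. Hence some nonzero polynomial $\psi$ on $\mathcal H$ vanishes on $\mathcal Y$.

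Now consider the map $(S,A)\mapsto SAS^{-1}$, where $S$ is nonsingular and upper triangular and $A\in\mathcal B_b$. Let $A_0$ be diagonal with distinct diagonal elements. The derivative of the map at $(I,A_0)$ is $(\dot S,\dot A)\mapsto\dot SA_0-A_0\dot S+\dot A$. Its range includes $\mathcal B_b$ and all strictly upper triangular matrices, so it is $\mathcal H$. Thus the image of the map contains an open subset of $\mathcal H$. It follows that, for some fixed $S$, the polynomial $A\mapsto\psi(SAS^{-1})$ is not identically zero on $\mathcal B_b$. It vanishes on $\mathcal Y\cap\mathcal B_b$, as required. □

We now show that a permutation that satisfies (3.1) and has few short rises has few rises altogether. The argument compares densities in consecutive layers, in the manner of Sperner (1928).

**Proof of Theorem 1:** Every pair $p<q$ can be written uniquely as

$$p=1+a+\alpha b,\qquad q=n-c-\beta b, \tag{3.3}$$

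where $a,c\in\{0,\ldots,b-1\}$ and $\alpha,\beta$ are nonnegative integers. For each $(a,c)$ we arrange these pairs in a triangle, whose $t$-th row consists of the $t$ pairs with $\alpha+\beta=t-1$. The number of rows is

$$h=\lfloor(n-2-a-c)/b\rfloor+1\ \ge\ \lfloor n/b\rfloor-1. \tag{3.4}$$

A pair is in the last row of its triangle if and only if $q-p\le b$. Hence the values of $h$ over all the triangles sum to $N_b$.

Fix a triangle, and let its $t$-th row contain $x_t$ rises, of which $y_t$ are short. If a rise $(p,q)$ is not short, then (3.1) provides

$$\pi(p+b)\le\pi(p)+s<\pi(q),\qquad \pi(q-b)\ge\pi(q)-s>\pi(p).$$

Thus its two neighbours $(p+b,q)$ and $(p,q-b)$ in the next row are rises. Any $x\ge1$ members of row $t$ have at least $x+1\ge x(t+1)/t$ neighbours in row $t+1$. Therefore

$$\frac{x_t}{t}\le\frac{y_t}{t}+\frac{x_{t+1}}{t+1}\quad(t<h),\qquad x_h=y_h.$$

It follows that $x_t\le t\sum_{\tau=t}^hy_\tau/\tau$, and summation over $t$ gives

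$$\sum_{t=1}^hx_t\ \le\ \sum_{\tau=1}^h\tfrac12(\tau+1)\,y_\tau\ \le\ \tfrac12(h+1)\sum_{\tau=1}^hy_\tau. \tag{3.5}$$

The triangle has $\frac12h(h+1)$ pairs, so at least $\frac12(h+1)\,e$ of them are inversions, where $e=(h-\sum_\tau y_\tau)_+$. Adding over the triangles and using Lemmas 1 and 2, we obtain

$$m(A,s)\ \ge\ \sum\tfrac12(h+1)\,e,\qquad \sum e\ \ge\ N_b-N_s=Z. \tag{3.6}$$

Together with (3.4), this proves the lower bound in (1.3).

Put $\theta=\lfloor n/b\rfloor$. For each $d$ and each residue of $t$ modulo $b$, the terms of $C$ in (1.2) are consecutive integers that begin at $1$ and do not exceed $\theta+1$. Their mean is at most $\frac12\theta+1$, which gives the last inequality of (1.3).

Finally, let $b=s+1$, so that $Z=n-b$ and $C=\frac12b\,\theta(\theta-1)+(n-b\theta)\,\theta$. If $n=b\theta$, then $C=\frac12Z\theta$. If $n=b\theta+b-1$, then $h\ge\theta$ in every triangle except the one with $a=c=b-1$, where $e\le h=\theta-1$. In this case (3.6) gives

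$$m(A,s)\ \ge\ \tfrac12(\theta+1)(b\theta-1)-\tfrac12(\theta-1)=C.$$

When $b=2$, one of these two cases always applies, and $C=\lfloor\frac14(n-1)^2\rfloor$. □

## 4. Updating with one extra diagonal

We begin with a lemma that serves this section and the next. Let $A=M+R\,\Phi R^T$, where $M\in\mathcal B_b$, $R$ is $n\times k$, and $\Phi$ is diagonal and nonsingular. The target is still $\mathcal B_s$. Put $U=W^{-1}R\,\Phi$ and $V=W^TR$, and let their rows be $\underline u_q^T$ and $\underline v_p^T$. Then

$$\widehat A=\widehat M+UV^T,\qquad \widehat A_{qp}=\widehat M_{qp}+\underline u_q^T\underline v_p. \tag{4.1}$$

For all integers $x$ and $y$ we define the index sets

$$\mathcal S(x,y)=\{p:p\le x,\ \pi(p)\le y\},\qquad \mathcal S^*(x,y)=\{q:q>x,\ \pi(q)>y\}.$$

Let $\kappa(x,y)$ be the rank of $\{\underline v_p:p\in\mathcal S(x,y)\}$, and let $\kappa^*(x,y)$ be the rank of $\{\underline u_q:q\in\mathcal S^*(x,y)\}$. Both lie in $[0,k]$. The function $\kappa$ is nondecreasing in each argument, and $\kappa^*$ is nonincreasing.

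For each positive integer $T$ with $kT\le n$, we may assume that the first $kT$ rows of the Krylov matrix

$$\big(R\quad MR\quad\cdots\quad M^{T-1}R\big) \tag{4.2}$$

are linearly independent, and that so are its last $kT$ rows. Indeed, each condition is that a polynomial in $M$ and $R$ is nonzero. To see that the polynomial does not vanish identically, let $M$ be diagonal with distinct diagonal elements. Split the rows in question into $k$ sets of size $T$, and let the columns of $R$ be the indicator vectors of these sets. Then, apart from sign, the determinant is a product of Vandermonde determinants.

**Lemma 3:** *For these data, and for all integers $x$ and $y$,*

$$\kappa(x,y)+\kappa^*(x+b,\,y+s)\le k, \tag{4.3}$$

$$|\mathcal S(kT,y)|\le\sum_{t=0}^{T-1}\kappa(kT+tb,\ y+ts), \tag{4.4}$$

$$|\mathcal S^*(n-kT,y)|\le\sum_{t=0}^{T-1}\kappa^*(n-kT-tb,\ y-ts). \tag{4.5}$$

**Proof:** If $p\in\mathcal S(x,y)$ and $q\in\mathcal S^*(x+b,y+s)$, then $\widehat A_{qp}=\widehat M_{qp}=0$ by (2.2) and (2.3). Hence $\underline u_q^T\underline v_p=0$, which proves (4.3).

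Let $\mathcal Z_t$ be the space of vectors $\underline z$ that are supported on $\mathcal S(kT,y)$ and that satisfy $V^T\widehat M^\tau\underline z=0$ for $0\le\tau<t$. For $\underline z\in\mathcal Z_t$, equation (4.1) gives $\widehat M^t\underline z=\widehat A^t\underline z$. Multiplication by $\widehat M$ raises the largest index of a support by at most $b$, and multiplication by $\widehat A$ raises the largest height by at most $s$. Therefore $\widehat M^t\underline z$ is supported on $\mathcal S(kT+tb,y+ts)$. Since $\mathcal Z_{t+1}$ is the kernel of $V^T\widehat M^t$ on $\mathcal Z_t$, we deduce

$$\dim\mathcal Z_t-\dim\mathcal Z_{t+1}\le\kappa(kT+tb,\ y+ts).$$

If $\underline z\in\mathcal Z_T$, then $W\underline z$ is supported on the first $kT$ indices and is orthogonal to the columns of (4.2), so it is zero. Summation over $t$ gives (4.4).

For (4.5) we apply the same argument to $\widehat M^T$, $\widehat A^T$ and $U^T$, with vectors supported on $\mathcal S^*(n-kT,y)$. Multiplication by $\widehat M^T$ lowers the least index by at most $b$, and multiplication by $\widehat A^T$ lowers the least height by at most $s$. Moreover, $U^T(\widehat M^T)^t\underline z=\Phi R^TM^tW^{-T}\underline z$, and $W^{-T}\underline z$ is supported on the last $kT$ indices. □

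We also need two standard facts about the Bruhat order $\preceq$ on permutations (Björner and Brenti, 2005, Theorems 2.6.3 and 2.2.2).

The *tableau criterion* gives $\sigma\preceq\pi$ if, for every $x$ with $\sigma(x)>\sigma(x+1)$, the increasing rearrangement of $\sigma(1),\ldots,\sigma(x)$ is termwise at most that of $\pi(1),\ldots,\pi(x)$.

The *subword property* implies that, if $\sigma\preceq\pi$, then every sequence of adjacent transpositions with product $\pi$ has a subsequence of length $\ell(\sigma)$ with product $\sigma$. If $\sigma$ moves only the members of an interval, then the transpositions of such a shortest product lie within that interval.

**Proof of Theorem 2:** The right hand side of (1.4) is the number of rotations of "Update", by equation (3.3) of Powell (1997) and the text around it. For the lower bound we take $k=1$ and $s=b+1$.

Let $g$ be the least integer with $\kappa(g,g)=1$. Then (4.3) implies $\kappa^*(g+s,g+s)=0$. Thus the nonnegative integers $\alpha=\min[g-1,\,n-s-1]$ and $\beta=n-s-1-\alpha$ satisfy

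$$\kappa(\alpha,\alpha)=0,\qquad\kappa^*(n-\beta,\,n-\beta)=0. \tag{4.6}$$

For any index $i$, we apply (4.4) with $T=i$ and $y=\pi(i)$. The left hand side is positive. Both arguments of every term on the right are at most $\pi(i)+(i-1)s$, because $i+(i-1)b=1+(i-1)s$. By (4.6), this number must exceed $\alpha$.

Similarly, we apply (4.5) with $T=i$ and $y=\pi(n+1-i)-1$. Again the left hand side is positive. All the arguments on the right are at least $y-(i-1)s$, so this number is less than $n-\beta$. We have shown that, for every $i$,

$$\pi(i)\ge\alpha+1-(i-1)s,\qquad n+1-\pi(n+1-i)\ge\beta+1-(i-1)s. \tag{4.7}$$

Let $\sigma$ be the permutation whose values begin with the positive terms of the sequence $\alpha+1,\ \alpha+1-s,\ \alpha+1-2s,\ldots$, and continue with the remaining values in increasing order. It moves only members of $\{1,\ldots,\alpha+1\}$, and it has $f(\alpha)$ inversions. The first part of (4.7) and the tableau criterion give $\sigma\preceq\pi$. By Lemma 1 and the subword property, at least $f(\alpha)$ of the rotations have $j_t\le\alpha$.

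After reversing the order of indices and heights, the second part of (4.7) shows in the same way that at least $f(\beta)$ rotations have $j_t\ge n-\beta$. These two sets of rotations are disjoint, since $n-\beta>\alpha$. Finally, $f$ is convex and $\alpha+\beta=n-b-2$, so $f(\alpha)+f(\beta)$ is at least the right hand side of (1.4). □

## 5. Updating without a change of band-width

This section proves the lower bound of Theorem 3. We keep the notation of Lemma 3 with $b=s$, and we assume that every $M_{p+s,\,p}$ is nonzero. We define the integers

$$T=\lceil n/s\rceil,\qquad X=kT,\qquad E=\big\lceil2n\sqrt{k/s}\,\big\rceil,\qquad\rho=X+E+s. \tag{5.1}$$

There is nothing to prove unless $\sqrt{k/s}+s/n<1/40$. In that case $k<s$, and

$$\rho\ \le\ 3n\big(\sqrt{k/s}+s/n\big)\ <\ n/12. \tag{5.2}$$

First we replace inversions by the sum of large displacements

$$D=\sum_{i=1}^n\big(|\pi(i)-i|-E\big)_+ . \tag{5.3}$$

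The threshold $E$ avoids the factor of two that is lost in the usual comparison of displacements with inversions (Diaconis and Graham, 1977).

**Lemma 4:** $\ \ell(\pi)\ge\min[\,D,\ \frac12E^2\,]$.

**Proof:** The index $i$ belongs to at least $|\pi(i)-i|$ inversions. Hence every set $\mathcal I$ of indices satisfies $\ell(\pi)\ge\sum_{i\in\mathcal I}|\pi(i)-i|-\frac12|\mathcal I|^2$. If at least $E$ indices have $|\pi(i)-i|>E$, we let $\mathcal I$ consist of $E$ of them, which gives $\ell(\pi)\ge\frac12E^2$. Otherwise we let $\mathcal I$ consist of all of them, which gives $\ell(\pi)\ge D$. □

Because $\frac12E^2\ge2kn^2/s$, Theorem 3 will follow from (5.2) and the inequality

$$sD\ \ge\ \tfrac34kn^2-10k\rho n. \tag{5.4}$$

We call the first $X$ and the last $X$ indices *outer*, and the others *inner*. The plan is as follows. Lemma 3 forces the outer indices far from their natural heights. There they occupy heights that the inner indices need, because each residue class modulo $s$ can normally climb by only $s$ at a step. The low rank term permits some steeper steps, but we shall find that these push the outer indices further still.

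We define the *depth* of an outer index by $\zeta(i)=\pi(i)-1$ if $i\le X$, and by $\zeta(i)=n-\pi(i)$ if $i>n-X$. Let $\nu(z)$ be the number of outer indices whose depth is at least $z$. A *jump* is a pair of integers $(p,y)$ such that $1\le p\le n-s$ and

$$\pi(p)\le y<\pi(p+s)-s. \tag{5.5}$$

Let $J(d)$ be the number of jumps with $y-d<p\le y+d$.

**Lemma 5:** *There are at most $kn$ jumps, and every integer $z$ in $[X,n]$ satisfies*

$$s\,\nu(z)\ \ge\ k(n-2z-s)+J(z-X). \tag{5.6}$$

**Proof:** Let $(p,y)$ be a jump and put $q=p+s$. For every $i\in\mathcal S(p,y)$, condition (2.2) gives $\widehat A_{qi}=0$, so $\underline u_q^T\underline v_i=-\widehat M_{qi}$. By (2.3), this number is zero for $i<p$ and nonzero for $i=p$. Therefore

$$\kappa(p,y)>\kappa(p-1,y). \tag{5.7}$$

Hence there are at most $k$ jumps for each $y$, and $1\le y\le n$.

Put $d=z-X$. By (4.4), the number $\nu_1$ of indices $i\le X$ of depth at least $z$ satisfies

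$$\nu_1=X-|\mathcal S(X,z)|\ \ge\ \sum_{t=0}^{T-1}\big\{k-\kappa(X+ts,\,z+ts)\big\}.$$

The function $y\mapsto k-\kappa(y-d,y)$ is nonnegative and nonincreasing, and $Ts\ge n$. Thus

$$s\,\nu_1\ \ge\ \sum_{y=z+1}^{n}\big\{k-\kappa(y-d,y)\big\}\ \ge\ k(n-z)-\sum_{y=1}^n\kappa(y-d,y). \tag{5.8}$$

By (4.5) and (4.3), the number $\nu_2$ of indices $i>n-X$ of depth at least $z$ satisfies

$$\nu_2=X-|\mathcal S^*(n-X,\,n-z)|\ \ge\ \sum_{t=1}^{T}\kappa(n-X-ts,\ n-z-ts).$$

The function $y\mapsto\kappa(y+d,y)$ is nonnegative and nondecreasing, so

$$s\,\nu_2\ \ge\ \sum_{y=1}^{n-z-s}\kappa(y+d,y)\ \ge\ \sum_{y=1}^n\kappa(y+d,y)-k(z+s). \tag{5.9}$$

Inequality (5.7) implies $\sum_{y=1}^n\{\kappa(y+d,y)-\kappa(y-d,y)\}\ge J(d)$. Adding (5.8) and (5.9) now gives (5.6). □

The inner indices are treated by a potential function. Put $N=n-2\rho$, and let $\omega(y)$ be the length of $[y,y+s]\cap[\rho,n-\rho]$.

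**Lemma 6:** *There is a Lipschitz function $Q$ on $\mathcal R^2$ with the following properties.*

*(a) $Q(x,y)=0$ for $x\le X+s$, and $Q(x,y)=\frac12N^2$ for $x\ge n-X-s$.*

*(b) $Q(x+s,y+s)-Q(x,y)\le s\,(|y-x|-E)_++\frac12N\omega(y)$.*

*(c) For each $x$ and almost every $y$, $\ 0\le\partial Q/\partial y\le(\frac12N+E-|y-x|)_+$.*

**Proof:** On the unit square we define

$$P(x,y)=\tfrac12x+\int_0^{y-x}\min\big[x,\ (\tfrac12-t)_+\big]\,dt,\qquad x\le y, \tag{5.10}$$

and $P(x,y)=\frac12-P(1-x,1-y)$ for $x\ge y$. Both formulae give $P(x,x)=\frac12x$. Direct integration provides the boundary values

$$P(0,y)=0,\quad P(1,y)=\tfrac12,\quad P(x,0)=\tfrac12x^2,\quad P(x,1)=x-\tfrac12x^2. \tag{5.11}$$

We extend $P$ to the plane by replacing each argument by the nearest point of $[0,1]$. Then (5.10) and (5.11) show that $0\le\partial P/\partial y\le(\frac12-|y-x|)_+$.

Next consider the derivative of $P$ in the direction $(1,1)$. Inside the square it is at most $\frac12+|y-x|$, by (5.10). If $x\notin[0,1]$, it is zero. If $0<x<1$, it is $1-x$ for $y>1$ and $x$ for $y<0$, by (5.11), and both values are at most $|y-x|$. Thus this derivative is at most $|y-x|$, with the addition of $\frac12$ when $0\le y\le1$.

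Let $\xi(x,y)$ be the point of $[x-E,x+E]$ that is nearest to $y$, and set

$$Q(x,y)=N^2\,P\Big(\frac{\xi(x,y)-\rho}{N},\ \frac{y-\rho}{N}\Big).$$

Property (a) follows from $\rho=X+E+s$. Property (b) follows by integration in the direction $(1,1)$, because $\xi(x+t,y+t)=\xi(x,y)+t$ and $|y-\xi|=(|y-x|-E)_+$. For (c), when $|y-x|>E$, the point $\xi=x\pm E$ does not vary with $y$, and we use the bound on $\partial P/\partial y$. When $|y-x|<E$, we have $\xi=y$, and $\partial Q/\partial y$ is $0$ or $\frac12N$. □

**Proof of Theorem 3:** We give each index the nonnegative charge

$$\gamma(i)=s\,\big(|\pi(i)-i|-E\big)_++\tfrac12N\omega(\pi(i)).$$

Almost every point of $[\rho,n-\rho]$ lies in exactly $s$ of the intervals $[y,y+s]$, $y=1,\ldots,n$. Since $\pi$ is a permutation, it follows that

$$\sum_{i=1}^n\gamma(i)=sD+\tfrac12sN^2. \tag{5.12}$$

We follow the values $Q(p,\pi(p))$ through the inner indices of one residue class modulo $s$. By (a), the first value is $0$ and the last is $\frac12N^2$. Each step is made by passing from $(p,\pi(p))$ to $(p+s,\pi(p)+s)$, and then to $(p+s,\pi(p+s))$. By (b), the first move increases $Q$ by at most $\gamma(p)$. By (c), the second move does not increase $Q$ if $\pi(p+s)\le\pi(p)+s$. Otherwise it consists of one unit interval for each jump $(p,y)$, and on that interval $Q$ increases by at most

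$$\big(\tfrac12N+E+1-|y-p|\big)_+\ \le\ \big(\tfrac12n-1-|y-p|\big)_+ . \tag{5.13}$$

Let $\Gamma$ be the sum of the right hand side of (5.13) over all jumps. Adding over the $s$ residue classes gives $\frac12sN^2\le\Gamma+\sum_{\rm inner}\gamma(i)$. Therefore (5.12) implies

$$sD\ \ge\ \sum_{\rm outer}\gamma(i)-\Gamma. \tag{5.14}$$

Now let $i$ be an outer index of depth $\zeta\ge3\rho$, so that $|\pi(i)-i|-E\ge\zeta-\rho$. If $\zeta\le n-2\rho$, then $\omega(\pi(i))=s$, and $\gamma(i)\ge s(\zeta+\frac12n-2\rho)$. If $\zeta>n-2\rho$, then $\gamma(i)\ge s(n-3\rho)$. In both cases $\gamma(i)\ge s(\frac12n+\min[\zeta,h]-3\rho)$, where now $h=\lfloor n/2\rfloor$, which exceeds $3\rho$ by (5.2). Hence

$$\sum_{\rm outer}\gamma(i)\ \ge\ \tfrac12n\,s\,\nu(3\rho)+\sum_{z=3\rho+1}^{h}s\,\nu(z). \tag{5.15}$$

We substitute (5.6). The first term of (5.15) is at least $\frac12kn(n-7\rho)$. Further, $\sum_{z=1}^h(n-2z)\ge\frac14n^2-\frac12n$ and $s+1\le\rho$, so

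$$\sum_{z=3\rho+1}^h(n-2z-s)\ \ge\ \tfrac14n^2-3\rho n-\tfrac12(s+1)n\ \ge\ \tfrac14n^2-\tfrac72\rho n.$$

Thus

$$\sum_{\rm outer}\gamma(i)\ \ge\ \tfrac34kn^2-7k\rho n+\sum_{z=3\rho+1}^hJ(z-X). \tag{5.16}$$

A jump $(p,y)$ is counted in the last sum for every $z$ from $3\rho+1+|y-p|$ to $h$. Its contribution to $\Gamma$ therefore exceeds its contribution to that sum by at most $3\rho$. There are at most $kn$ jumps, so the sum is at least $\Gamma-3k\rho n$. Now (5.14) and (5.16) give (5.4), and Lemmas 1 and 4 complete the proof. □

## 6. Conclusions

For generic data and adjacent rotations, little can be saved in the procedures of Powell (1997). "Update" is exactly optimal. "Reduce" is within $n$ rotations of the minimum, and it attains the minimum when $s+1$ divides $n$ or $n+1$. The two together are optimal to leading order when $s\to\infty$ and $s/n\to0$.

For other values of $s$, Theorem 2 still bounds the complete rank one calculation, because $m(A,s)\ge m(A,s+1)$. Powell's estimate of the count (1.4) then gives

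$$m(A,s)\ \ge\ \frac{(n-1)^2}{4(s+1)}-\frac{s+1}{4}. \tag{6.1}$$

Hence an iteration that starts from generic data, applies each adjacent rotation to a full $\Omega$, and uses a band Cholesky factorization, performs at least a constant multiple of $n^3/s+ns^2$ operations. The exponent $7/3$ cannot be lowered within that scheme.

Theorem 3 also shows that a generic change of rank two costs twice as much as a change of rank one, to leading order in the same range of $s$. More generally, nothing is gained in the leading term by collecting $k$ generic changes and treating them together, provided that $k/s\to0$. Some condition on $k$ is necessary, since fewer than $\frac12n^2$ adjacent rotations make any symmetric matrix tridiagonal.

The bounds extend to other transformations if these are given suitable weights. A rotation of the coordinates $i$ and $j$ is a product of $2|i-j|-1$ adjacent ones. A Householder reflection on $p\ge2$ consecutive coordinates is a product of $2p-3$ adjacent rotations and a change of sign. Changes of sign do not affect the subspaces of Lemma 1.

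We have not determined the best constant for the complete calculation when $s$ is fixed, and the lower bound in (1.5) is positive only for large $s$. Nor have we treated rotations in arbitrary planes at unit cost, approximate band forms, or algorithms that keep $M$ in a special subset of $\mathcal B_s$ from one iteration to the next.

Finally, the theorems bound numbers of rotations, and they do not bound the work of every method for the equations (1.1). Lower asymptotic costs are available from the approximate updating of a spectral factorization by the fast multipole method (Gu and Eisenstat, 1994), or from inexact solutions that use triangular factors (Brust and Gill, 2023). Our results show that a substantial improvement on Powell's scheme requires a change of method, because the adjacent rotations that he chose are almost as few as possible.
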